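# Efficient Inference on Explained Variation in a High-dimensional Linear Model with Unknown Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual estimators of the variation explained by many weak effects are built from sample covariances. Their confidence intervals can be corrected for non-normal data, but this leaves open how much information they discard. We study this question when the covariates are independent and standardized, $n/p\to\xi\in(0,\infty)$, the signal is nonzero, and the errors have an unknown distribution with five moments. We construct an asymptotically normal estimator that requires neither the error distribution nor the covariate distribution. We prove that it attains an explicit local asymptotic minimax bound for every error distribution if $\xi\le 1/2$, and for every $\xi$ if the error density is log-concave or self-decomposable. The covariates may be non-normal, provided that their moments grow at most at the log-normal rate, no single effect is large, and either the covariates have zero skewness or the effects have random signs. In the same cases, with normal covariates, every estimator based on the sample covariance matrix is inefficient unless the errors are normal.

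## 1 Introduction

Heritability in genetics and the joint effect of a pollutant mixture in environmental health are both measured by explained variation. In these applications the number of covariates is comparable to the sample size, and the individual effects are too weak to be estimated. The total can still be estimated, but its confidence interval is often wide.

For dense effects, Yang et al. (2010) introduced the GCTA estimator from a normal random effects model, and Jiang et al. (2016) studied it under misspecification. Dicker (2014), Dicker and Erdogdu (2016) and Janson et al. (2017) developed moment, likelihood and EigenPrism methods for fixed effects and normal data. Chen (2022) proposed weighted estimating equations whose inference requires neither normal covariates nor normal errors. In Chen's analysis of glycohemoglobin, dropping normality widened the intervals so much that most of the evidence for main effects was lost.

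Is such a loss of precision inherent in the problem, or does it come from the estimator? For regression coefficients in fixed dimension, the theory of adaptive estimation answers this question (Bickel, 1982). That theory relies on residuals that approximate the errors, which is no longer true when $p$ is proportional to $n$. In high dimension, Bean et al. (2013), Donoho and Montanari (2016), Barbier et al. (2019) and Compton and Schramm (2026) studied how the error distribution affects estimation of the coefficient vector. To our knowledge, neither an efficiency bound nor an efficient estimator is available for the explained variation when that distribution is unknown.

We obtain both, under the conditions of Section 3. The bound depends on the Fisher information of the error distribution after a specific amount of normal smoothing, and not on the covariate distribution. The lower and upper bounds agree under an explicit scalar condition, which holds for every error distribution when $p\ge 2n$.

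The estimator uses approximate message passing (Bayati and Montanari, 2011; Rangan, 2011). We take from Song et al. (2024) the idea of subtracting a noise estimate from the squared norm of a debiased estimator. They proved consistency for lasso and ridge versions, and related estimators appear in Bayati et al. (2013) and Bellec (2022). Our proofs use the conditioning method of Bolthausen (2014), in a form close to that of Li and Wei (2024). They also use leave-one-out comparison (Bao et al., 2023), the Lindeberg method (Chatterjee, 2006), and the van Trees argument (Gill and Levit, 1995). The new steps are the exact root-$n$ variance of the estimator and the limiting Fisher information of the model.

Section 2 formulates the problem and defines the estimator. Section 3 gives its limit distribution, the lower bound and the adaptive procedure. Section 4 makes the comparison with existing approaches, and Section 5 discusses limitations. Proofs are in the Supplemental Material.

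## 2 Iterated estimating equations for explained variation

### 2.1 Formulation of the problem

Let
$$Y=Z\alpha+\epsilon,$$
where $Z$ is an $n\times p$ matrix of standardized covariates. The errors have an unknown distribution $F$ with variance $\sigma_\epsilon^2$ and mean $\mu$, so $\mu$ is the intercept. Put $\sigma_s^2=\|\alpha\|^2$.

We estimate $\phi=\phi(\sigma_s^2,\sigma_\epsilon^2)$, where $\phi$ is smooth with nonvanishing gradient $(\phi_1,\phi_2)$ on a neighborhood of $(0,\infty)\times[0,\infty)$. This covers both variance components and the proportion of explained variation
$$r^2=\sigma_s^2/(\sigma_s^2+\sigma_\epsilon^2).$$
For $r^2$, the gradient is $(1-r^2,-r^2)$ when the outcome has unit variance.

### 2.2 The estimator

A *weighting scheme* consists of an integer $k\ge0$, positive constants $c_1,\dots,c_{k+1}$, and nonconstant smooth functions $\psi_0,\dots,\psi_k$ that are bounded together with each of their derivatives. Write $c=c_{k+1}$ and $c_0=0$, and omit all terms multiplied by $c_0$. Applying functions coordinatewise, compute
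$$
\begin{aligned}
R_l&=Y-c_l(Zz_{l-1}-\Psi_{l-1}), & \Psi_l&=\psi_l(R_l),\\
\hat a_l&=\frac1p\sum_{i=1}^n\psi_l'(R_{li}), & z_l&=\frac1pZ^t\Psi_l+c_l\hat a_lz_{l-1}
\end{aligned}\tag{1}
$$
for $l=0,\dots,k$, and then compute $R_{k+1}$.

The vector $z_k$ behaves like $\hat a_k\alpha$ plus noise of squared length $\|\Psi_k\|^2/p$. The vector $R_{k+1}$ behaves like $\epsilon$ plus noise of variance $\|\alpha-cz_k\|^2$. Matching moments gives
$$
\hat\sigma_s^2=\frac{\|z_k\|^2-\|\Psi_k\|^2/p}{\hat a_k^2},\qquad
\hat\sigma_\epsilon^2=\widehat{\rm var}(R_{k+1})-(1-2c\hat a_k)\hat\sigma_s^2-c^2\|z_k\|^2,\tag{2}
$$
where $\widehat{\rm var}$ is the sample variance. Set $\hat\phi=\phi(\hat\sigma_s^2,\hat\sigma_\epsilon^2)$.

For $k=0$ and $M=ZZ^t/p$, the numerator of $\hat\sigma_s^2$ is $\Psi_0^t(M-I)\Psi_0/p$. This is the quadratic form of Chen (2022) with $\lambda=0$, applied to transformed outcomes.

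## 3 Efficient inference on the explained variation

### 3.1 Asymptotic distribution and variance estimate

We use the following conditions.

1. The $Z_{ij}$ are i.i.d. with mean $0$ and variance $1$. For some $C$, $E|Z_{ij}|^q\le e^{Cq^2}$ for all $q\ge1$.
2. The errors are i.i.d., independent of $Z$, and have a finite fifth moment.
3. $n/p\to\xi\in(0,\infty)$ and $\sigma_s^2\to s\in(0,\infty)$.
4. One of the following holds.
   - (a) The covariates are normal.
   - (b) $\max_j|\alpha_j|\le n^{-1/2}\log n$ and $EZ_{ij}^3=0$.
   - (c) $\max_j|\alpha_j|\le n^{-1/2}\log n$, and the signs of the $\alpha_j$ are independent fair coin tosses, independent of $(Z,\epsilon)$.

Condition 1 allows bounded, chi-squared and log-normal covariates. In Theorems 1 and 3 the two distributions may vary with $n$, provided that $C$ and the fifth absolute moment stay bounded and the error distribution converges weakly to $F$.

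Let $(H_0,\dots,H_{k+1})\sim N(0,Q)$ be independent of a scalar $\epsilon\sim F$. Inside expectations, $\psi_l$ and its derivatives are evaluated at $\epsilon+H_l$. Define recursively
$$
\begin{gathered}
\gamma_j=1-c_ja_{j-1},\qquad Q_{jj'}=\gamma_j\gamma_{j'}s+c_jc_{j'}P_{j-1,j'-1},\\
a_l=\xi E\psi_l',\qquad P_{ll'}=\xi E\psi_l\psi_{l'},\qquad D_{ll'}=\xi E\psi_l'\psi_{l'}'.
\end{gathered}\tag{3}
$$
When $a_k\ne0$, put
$$
\begin{gathered}
w=\{\phi_1-(1-2ca_k)\phi_2\}/a_k^2,\qquad b=wa_k-c\phi_2,\\
\Phi_j=2(b\gamma_js-wc_jP_{k,j-1}),\qquad \Upsilon_l=2\phi_2\,{\rm cov}(\epsilon+H_{k+1},\psi_l).
\end{gathered}
$$

*Theorem 1.* Under conditions 1–4, for any weighting scheme with $a_k\neq0$, $\sqrt n(\hat\phi-\phi)\to N(0,V)$ in distribution, where $V>0$ and
$$
\begin{aligned}
V={}&\phi_2^2\,{\rm var}\{(\epsilon-\mu+H_{k+1})^2\}
+\xi\{2w^2P_{kk}^2+4b^2sP_{kk}+2\Phi_{k+1}\Upsilon_k+c^2\Upsilon_k^2\}\\
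&+\xi\sum_{j=0}^k(\Phi_j+cc_j\Upsilon_{j-1})^2\prod_{l=j}^kD_{l,k+j-l}\prod_{l=j+1}^kc_l^2 .
\end{aligned}\tag{4}
$$
A consistent estimator $\hat V$ is obtained by substituting $n/p$ for $\xi$, the estimates (2) for the variance components, and sample moments of functions of the $R_l$ for the corresponding moments of the $\epsilon+H_l$.

No model for $F$ enters the resulting confidence interval. The choice of weights affects only its length.

### 3.2 The efficiency bound

Let $f_v$ be the density of $F*N(0,v)$, and let $J(v)=\int f_v'^2/f_v$. For $v>0$ define
$$\Gamma(v)=v/s-\log v-2\xi\int f_v\log f_v .$$
By de Bruijn's identity, the critical points of $\Gamma$ are the roots of
$$1/v=1/s+\xi J(v).\tag{5}$$
All roots lie in $(0,s)$. With $u=v/s$, set
$$
\mathcal V(v)=2\xi s^2\left\{\frac{(\phi_1-u^2\phi_2)^2}{(1-u)^2}-\phi_1^2\right\}
+\phi_2^2\left[{\rm var}\{(\epsilon-\mu)^2\}+4v\sigma_\epsilon^2+2(1-\xi)v^2\right].\tag{6}
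$$

Fix the covariate distribution. The local risk of possibly randomized estimators $T_n$ at $(s,F)$ is
$$
\mathcal R(T)=\lim_{\delta\downarrow0}\lim_{\kappa\uparrow\infty}\liminf_{n\to\infty}\ \sup E\min\{n(T_n-\phi)^2,\kappa\}.\tag{7}
$$
The supremum is over effects satisfying condition 4 and $|\sigma_s^2-s|\le\delta$, and over error distributions within $\delta$ of $F$ in the Wasserstein distance of order five.

A minimizer $v_*$ of $\Gamma$ is called *well separated* if $\inf_{|v-v_*|>\delta}\Gamma(v)>\Gamma(v_*)$ for all $\delta>0$.

*Theorem 2.* Assume conditions 1–3, and suppose that $\Gamma$ has a well-separated minimizer $v_*$ with $\Gamma''(v_*)>0$. Then $\mathcal R(T)\ge\mathcal V(v_*)$ for every sequence of estimators, even if the covariate distribution is known.

For $\phi=\sigma_s^2$, equation (5) reduces the bound to
$$\frac{4s}{J(v_*)}+\frac{2}{\xi J(v_*)^2}.$$
This is the asymptotic variance of the usual unbiased estimator of $\|\alpha\|^2$ when each effect is observed directly, with normal noise of variance $1/\{nJ(v_*)\}$. The least favorable perturbation trades signal variance against a normal component of the error.

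### 3.3 Adaptive choice of the weights

Choose a countable set of nonzero smooth compactly supported functions that is dense among such functions in the $C^1$ norm. Enumerate all schemes formed from this set and rational constants. Put the additional scheme $k=0$, $\psi_0=\tanh$, $c_1=1$ first.

Let $U_1,U_2,\dots$ be independent uniform variables on $[0,1]$, used to break ties. Among the first $K$ schemes, select the one minimizing
$$|\hat V^{(j)}|+\{(\hat a_k^{(j)})^{-2}+U_j\}/K,\tag{8}$$
where an undefined value counts as $+\infty$. Denote its estimate and variance estimate by $\hat\phi_{\rm ad}$ and $\hat V_{\rm ad}$.

*Theorem 3.* There is a sequence $K=K_n\to\infty$, not depending on the effects or on the two distributions, for which the following hold under conditions 1–4.

(i) $\sqrt n(\hat\phi_{\rm ad}-\phi)/|\hat V_{\rm ad}|^{1/2}\to N(0,1)$ in distribution.

(ii) Suppose that (5) has a root and that its largest root $\bar v$ satisfies $\Gamma''(\bar v)>0$. Then $|\hat V_{\rm ad}|\le\mathcal V(\bar v)+o_P(1)$ and $\mathcal R(\hat\phi_{\rm ad})\le\mathcal V(\bar v)$. The last inequality also holds with $\limsup$ in (7).

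Thus the estimator is efficient whenever both theorems apply and $v_*=\bar v$.

*Corollary.* The assumptions on $\Gamma$ in Theorems 2 and 3 hold, with $v_*=\bar v$ the unique root of (5), in each of the following cases:

(a) $\xi\le1/2$ and $F$ is arbitrary;

(b) $\xi$ is arbitrary, and $F$ has a density and is log-concave or self-decomposable.

In these cases, under conditions 1–4, the minimal local risk is exactly $\mathcal V(v_*)$, and $\hat\phi_{\rm ad}$ attains it.

Self-decomposability means that, for each $x\in(0,1)$, $\epsilon$ has the distribution of $x\epsilon$ plus an independent variable. Student, gamma and log-normal distributions have this property (Steutel and van Harn, 2004).

## 4 Comparison with existing approaches

When computed from centered data, the GCTA, moment, EigenPrism and least squares estimators are functions of the sample covariance matrix of $(Y,Z)$. So are the estimators of Chen (2022), including those with an iterated choice of $\lambda$.

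Let $v_L$ be the unique positive solution of $1/v=1/s+\xi/(\sigma_\epsilon^2+v)$. This is equation (5) for normal errors.

*Theorem 4.* Assume conditions 1–3, normal covariates and $\sigma_\epsilon^2>0$. If $T_n$ depends on the data only through the sample covariance matrix of $(Y,Z)$, then $\mathcal R(T)\ge\mathcal V(v_L)$. If $F$ is not normal, then $\mathcal V(v)<\mathcal V(v_L)$ for every root $v$ of (5).

The loss can be arbitrarily large. Take $\phi=\sigma_s^2$, $\xi>1$, and gamma errors with fixed variance and shape parameter tending to zero. These distributions converge weakly to a point mass, so $vJ(v)\to1$ for each $v$. The unique root of (5) therefore tends to zero, and so does $\mathcal V(v_*)$. The value $\mathcal V(v_L)$ does not change.

## 5 Discussion

Correcting the standard error of a covariance-based estimator restores coverage under non-normal errors. In the cases of the Corollary, with normal covariates, Theorem 4 shows that shorter intervals are always available, and Theorem 3 provides them.

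Several questions remain open.

- If $v_*<\bar v$, our lower and upper bounds need not agree. This is the regime in which Barbier et al. (2019) conjecture a computational barrier for estimating the effects.
- We have not treated zero signal, or skewed covariates with arbitrary fixed signs of the effects.
- Correlated normal covariates are covered after decorrelation if their covariance is known. An unknown covariance changes the problem (Verzelen and Gassiat, 2018).
- The sequence $K_n$ comes from a diagonal argument and is not explicit. We make no claim about finite-sample performance.

## References

Bao, Z., Han, Q. and Xu, X. (2023). A leave-one-out approach to approximate message passing. arXiv:2312.05911.

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Natl. Acad. Sci.*, **116**, 5451–5460. arXiv:1708.03395.

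Bayati, M., Erdogdu, M. A. and Montanari, A. (2013). Estimating LASSO risk and noise level. *Adv. Neural Inf. Process. Syst.*, **26**.

Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory*, **57**, 764–785.

Bean, D., Bickel, P. J., El Karoui, N. and Yu, B. (2013). Optimal M-estimation in high-dimensional regression. *Proc. Natl. Acad. Sci.*, **110**, 14563–14568.

Bellec, P. C. (2022). Observable adjustments in single-index models for regularized M-estimators with bounded p/n. arXiv:2204.06990.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.*, **10**, 647–671.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, **325**, 333–366.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.*, **34**, 2061–2076.

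Chen, H. Y. (2022). Statistical inference on explained variation in high-dimensional linear model with dense effects. arXiv:2201.08723.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika*, **101**, 269–284.

Dicker, L. H. and Erdogdu, M. A. (2016). Maximum likelihood for variance estimation in high-dimensional linear models. *Proc. Mach. Learn. Res.*, **51**, 159–167.

Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields*, **166**, 935–969.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

Janson, L., Barber, R. F. and Candès, E. (2017). EigenPrism: inference for high dimensional signal-to-noise ratios. *J. R. Statist. Soc. B*, **79**, 1037–1065.

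Jiang, J., Li, C., Paul, D., Yang, C. and Zhao, H. (2016). On high-dimensional misspecified mixed model analysis in genome-wide association study. *Ann. Statist.*, **44**, 2127–2160.

Li, G. and Wei, Y. (2024). A non-asymptotic distributional theory of approximate message passing for sparse and robust regression. arXiv:2401.03923.

Rangan, S. (2011). Generalized approximate message passing for estimation with random linear mixing. *Proc. IEEE Int. Symp. Inform. Theory*, 2168–2172.

Song, Y., Lin, X. and Sur, P. (2024). HEDE: heritability estimation in high dimensions by ensembling debiased estimators. arXiv:2406.11184.

Steutel, F. W. and van Harn, K. (2004). *Infinite Divisibility of Probability Distributions on the Real Line*. Marcel Dekker.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, **24**, 3683–3710.

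Yang, J. et al. (2010). Common SNPs explain a large proportion of the heritability for human height. *Nature Genetics*, **42**, 565–569.

# Supplemental Material

## 1 Proofs of Theorems

We first collect some facts about normal smoothing. Let $G\sim N(0,1)$ be independent of $\epsilon$, and put
$$R=\epsilon+\sqrt vG,\qquad \rho=\rho_v=-f_v'/f_v,\qquad \beta=f_v''/f_v=\rho^2-\rho'.$$
Inner products and norms of functions are those of $L^2(f_v)$. Up to sign, $v^{r/2}f_v^{(r)}(R)/f_v(R)$ is the conditional mean, given $R$, of the $r$th Hermite polynomial of $G$. These ratios therefore have all moments bounded uniformly in $F$. This representation, the heat equation and integration by parts give
$$
\begin{gathered}
vJ\le1,\qquad v^2\|\beta\|^2\le2,\qquad v\rho'=1-{\rm var}(G\mid R)\le1,\\
J'=-\|\rho'\|^2,\qquad \|\beta\|^2-\|\rho'\|^2=\langle\rho^2,\rho'\rangle=E\rho^4/3>0.
\end{gathered}\tag{S1}
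$$
By uniform integrability, $J$ and $J'$ are jointly continuous in $v>0$ and in $F$ under weak convergence.

We also use the following case of Theorem 2 of Barbier et al. (2019).

*Overlap theorem.* Assume conditions 1 and 2, $n/p\to\xi$, and $\alpha\sim N(0,sI/p)$. Let $F$ be the convolution of some distribution with a nondegenerate normal distribution, and let $\Gamma$ have a unique minimizer $v$. If $\alpha'$ is drawn from the posterior distribution, then $|\alpha^t\alpha'|\to s-v$ in probability.

In their notation, the potential after its inner minimization is $\{1-\log s-\Gamma(s-q)\}/2$.

### Proof of Theorem 1

Steps 1–3 assume normal covariates. The indices $l,l'$ range over $0,\dots,k$, and $j,j'$ over $0,\dots,k+1$. We write $\approx$ for equality up to $o_P(n^{-1/2})$.

The matrices $P$ and $Q$ are nonsingular. Indeed, $Q_{00}=s>0$. If the block of $Q$ up to index $l$ is nonsingular, so is that of $P$, because the $\psi$'s are nonconstant. By (3), the block of $Q$ up to $l+1$ is then nonsingular.

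**Step 1: an exact representation.** Put
$$\Delta_j=\alpha-c_jz_{j-1},\qquad h_j=R_j-\epsilon,\qquad e_l=z_l-\hat a_l\alpha,$$
and let $\hat Q_{jj'}=\Delta_j^t\Delta_{j'}$ and $\hat P_{ll'}=\Psi_l^t\Psi_{l'}/p$. Then
$$h_j=Z\Delta_j+c_j\Psi_{j-1},\quad e_l=Z^t\Psi_l/p-\hat a_l\Delta_l,\quad \Delta_j=(1-c_j\hat a_{j-1})\alpha-c_je_{j-1}.$$
Computing $\Psi_l^tZ\Delta_j/p$ in two ways gives
$$\Psi_l^th_j/p-\hat a_l\hat Q_{lj}=e_l^t\Delta_j+c_j\hat P_{l,j-1}.\tag{S2}$$

Orthonormalize the $\Delta_j$ and the $\Psi_l$ in order. Reveal the products of $Z$ and $Z^t$ with these vectors in the order used by (1). Given $\epsilon$ and the past, the restriction of $Z$ to the orthogonal complements of the vectors already used is standard normal. Each new product is therefore standard normal on the relevant complement. Complete that component by an independent normal vector in the remaining finite-dimensional space.

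This produces standard normal vectors $g_j\in\mathbb R^n$ and $g_l'\in\mathbb R^p$, independent of each other and of $\epsilon$. It also produces a random matrix $\Theta$ such that
$$h_j=h_j^\circ+\sum_{l<j}\Theta_{lj}\Psi_l,\qquad e_l=e_l^\circ+\sum_{j\le l}\Theta_{lj}\Delta_j.\tag{S3}$$
Here $(h_j^\circ)$ is obtained by applying the lower Cholesky factor of $\hat Q$ to $(g_j)$, and $(e_l^\circ)$ by applying that of $\hat P$ to $(g_l'/\sqrt p)$. The representation holds as long as the Gram matrices are nonsingular. By the induction in Step 2, this has probability tending to one.

**Step 2: linearization.** Define $\bar h_j,\bar e_l$ like $h_j^\circ,e_l^\circ$, with $Q,P$ in place of $\hat Q,\hat P$. Set
$$
\begin{aligned}
A_{lj}&=p^{-1}\textstyle\sum_i\{\psi_l(\epsilon_i+\bar h_{li})\bar h_{ji}-Q_{lj}\psi_l'(\epsilon_i+\bar h_{li})\},\\
B_{lj}&=\gamma_j\alpha^t\bar e_l-c_j(\bar e_l^t\bar e_{j-1}-P_{l,j-1}).
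\end{aligned}
$$
We claim that $(\hat a,\hat P,\hat Q)\to(a,P,Q)$ in probability and $\Theta=O_P(n^{-1/2})$. We also claim that the two sides of (S2) satisfy
$$
\begin{aligned}
\text{left side}&\approx A_{lj}+\sum_{l'<j}P_{ll'}\Theta_{l'j}+\sum_{l'<l}D_{l'l}Q_{l'j}\Theta_{l'l},\\
\text{right side}&\approx B_{lj}+\sum_{j'\le l}Q_{j'j}\Theta_{lj'}+c_j\sum_{j'<j}c_{j'}P_{l,j'-1}\Theta_{j-1,j'}.
\end{aligned}\tag{S4}
$$

Suppose first that the convergence and the bound on $\Theta$ are known for the terms involved. Replace $h$ by $h^\circ$ on the left of (S2), keeping $\hat Q$ fixed. By Stein's lemma, the summands have mean zero for every nonrandom value of the Cholesky factor. They are locally Lipschitz in that factor, with an envelope polynomial in the normal variables. The maximal inequality for such classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35) lets us replace the factor by its limit, uniformly in $F$. This gives $A_{lj}$.

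With $e^\circ$ in place of $e$, the right side is a combination of centered averages with convergent coefficients. This gives $B_{lj}$. Taylor expansion in $\Theta$ has remainder $O_P(n^{-1})$. Its linear terms are those in (S4), because
$$\xi E\{(\psi_l'H_j-Q_{lj}\psi_l'')\psi_{l'}\}=D_{l'l}Q_{l'j},\qquad e_l^t\Delta_{j'}\to-c_{j'}P_{l,j'-1}.$$

Now use induction in the order $h_0,e_0,h_1,e_1,\dots$. For $h_j$, equations (S2) with $l<j$ form a linear system for $(\Theta_{lj})_{l<j}$, whose matrix is a leading block of $\hat P$. For $e_l$, the equations with $j\le l$ form a system for $(\Theta_{lj})_{j\le l}$, whose matrix is a leading block of $\hat Q$. The other terms involve only earlier entries of $\Theta$, and are $O_P(n^{-1/2})$ by the argument above. The new entries thus have the same order. The law of large numbers and (S3) then give convergence of the next entries of $\hat a,\hat P,\hat Q$.

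This proves the claims. The same law of large numbers applies to the sample moments in $\hat V$.

**Step 3: the variance.** From (2),
$$
\begin{aligned}
\hat\sigma_s^2-\sigma_s^2&=(2\hat a_k\alpha^te_k+\|e_k\|^2-\hat P_{kk})/\hat a_k^2,\\
\hat\sigma_\epsilon^2-\sigma_\epsilon^2&=\widehat{\rm var}(R_{k+1})-\sigma_\epsilon^2-\hat Q_{k+1,k+1}-(1-2c\hat a_k)(\hat\sigma_s^2-\sigma_s^2)-2c\alpha^te_k.
\end{aligned}
$$
Expanding as in Step 2 yields
$$\hat\phi-\phi\approx A_*+B_*+\sum_l\Upsilon_l\Theta_{l,k+1}+\sum_{j\le k}\Phi_j\Theta_{kj},\tag{S5}$$
where
$$
\begin{aligned}
A_*&=\frac{\phi_2}n\sum_i\{(\epsilon_i-\mu+\bar h_{k+1,i})^2-\sigma_\epsilon^2-Q_{k+1,k+1}\},\\
B_*&=w(\|\bar e_k\|^2-P_{kk})+2b\alpha^t\bar e_k.
\end{aligned}
$$

We eliminate $\Theta$ by adding to (S5) the differences of the two sides of (S4), multiplied by constants $L_{lj}$. Put $\Lambda=PL$ and $\Lambda'=LQ$. All terms in $\Theta$ cancel if
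$$
\begin{aligned}
\Lambda_{l,k+1}&=-\Upsilon_l,\\
\Lambda_{lj}&=-D_{lj}\Lambda'_{jl} &&(l<j\le k),\\
\Lambda'_{lj}&=\Phi_j1_{\{l=k\}}-c_{l+1}c_j\Lambda_{j-1,l+1} &&(j\le l).
\end{aligned}\tag{S6}
$$
Along each line $l+j=\text{constant}$, these relations determine recursively $\Lambda_{lj}$ for $l<j$ and $\Lambda'_{lj}$ for $j\le l$.

A matrix $L$ with these prescribed values exists. The linear map from $L$ to the values is between spaces of equal dimension. If all the values vanish, then ${\rm tr}(L^tPLQ)=\sum\Lambda_{lj}\Lambda'_{lj}=0$, so $L=0$. Hence
$$\hat\phi-\phi\approx\Big(A_*+\sum L_{lj}A_{lj}\Big)+\Big(B_*-\sum L_{lj}B_{lj}\Big).\tag{S7}$$

The two brackets are independent and centered. The first is an i.i.d. average satisfying Lyapunov's condition. The second consists of normal linear forms and averages of products of normal variables. Their sum is asymptotically normal. Gaussian integration by parts gives
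$$
\begin{aligned}
p\,{\rm cov}(A_{lj},A_{l'j'})&\to P_{ll'}Q_{jj'}+D_{ll'}Q_{lj'}Q_{l'j},\\
p\,{\rm cov}(B_{lj},B_{l'j'})&\to P_{ll'}Q_{jj'}+c_jc_{j'}P_{l,j'-1}P_{l',j-1},\\
p\,{\rm cov}(A_*,A_{lj})&\to\Upsilon_lQ_{k+1,j},\qquad p\,{\rm cov}(B_*,B_{lj})\to P_{kl}\Phi_j.
\end{aligned}
$$
Apart from $p\,{\rm var}A_*+p\,{\rm var}B_*$, the limit of $p$ times the variance in (S7) is therefore
$$
2\sum_{l,j}\Lambda_{lj}\Lambda'_{lj}
+\Big\{2\sum_l\Upsilon_l\Lambda'_{l,k+1}+\sum_{l,l'}D_{ll'}\Lambda'_{ll'}\Lambda'_{l'l}\Big\}
+\Big\{\sum_{j,j'}c_jc_{j'}\Lambda_{j'-1,j}\Lambda_{j-1,j'}-2\sum_j\Phi_j\Lambda_{kj}\Big\}.
$$
By (S6), the first and second braces equal, respectively,
$$
\begin{gathered}
\sum_lD_{ll}\Lambda_{ll}'^2-2\sum_{l<j}\Lambda_{lj}\Lambda'_{lj},\\
\sum_jc_j^2\Lambda_{j-1,j}^2+2\Phi_{k+1}\Upsilon_k-2\sum_{j\le l}\Lambda_{lj}\Lambda'_{lj}.
\end{gathered}
$$
The mixed sums cancel.

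It remains to evaluate the squares. The line $l+j=2k+1$ contributes $c^2\Upsilon_k^2$. For $j\le k$, the line through $(k,j)$ has $\Lambda'_{kj}=\Phi_j+cc_j\Upsilon_{j-1}$. Iterating (S6) along this line gives the $j$th summand of (4). The other lines contribute zero. Since $p\,{\rm var}B_*\to2w^2P_{kk}^2+4b^2sP_{kk}$, formula (4) follows.

If $\phi_2=0$, then $V\ge2\xi w^2P_{kk}^2>0$. Otherwise the summand in the first bracket of (S7) grows quadratically in $\bar h_{k+1,i}$. It is thus nonconstant, and again $V>0$.

**Step 4: non-normal covariates.** Condition on $\epsilon$, with $\max_i|\epsilon_i|\le n^{1/4}$. This event has probability tending to one.

The vectors $h_j$, $\Psi_l$ and $\sqrt p\,z_l$ are generated by a recursion of the kind in Lemma S.2, whose notation $\prec$ we use. The estimator $\hat\phi$ is a function of finitely many averages. In their $Z$-dependent parts, $\epsilon_i$ appears outside the $\psi$'s at most to the first power. For the averages in $\hat V$, it appears at most to the third power. Applying the lemma after dividing these occurrences by $n^{1/4}$, the $r$th derivatives of the two kinds of averages are $\prec n^{-3/4-r/2}$ and $\prec n^{-1/4-r/2}$, respectively.

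Modify the function defining $\hat\phi$ outside a neighborhood of the limits of the averages, so that it has bounded derivatives. Let $\Omega(Z)$ be a smooth test function, with bounded derivatives, of the modified $\sqrt n(\hat\phi-\phi)$ and of all the averages. The chain rule gives
$$|\partial^r\Omega|\prec n^{-1/4-r/2}\qquad(r\ge1).$$

Replace the entries of $Z$ one at a time by normal variables. At each replacement, expand at zero to third order with integral remainder. The remainders total $\prec n^2n^{-9/4}$, and the terms of order at most two cancel. Under 4(b), the third-order terms cancel as well.

Under 4(c), move the sign $\sigma_j$ of $\alpha_j$ to column $j$ of $Z$. This leaves the estimators unchanged. The third-order term for entry $(i,j)$ is then a constant times
$$E\{\sigma_j\,\partial_{ij}^3\Omega\,|_{Z_{ij}=0}\}.$$
In this expression, replace the remaining non-normal entries of column $j$ by normal ones. Two moments match, so the change is $\prec n\cdot n^{-13/4}$. The expression is then zero, because $\sigma_j$ is independent of the other factor. The third-order terms therefore also total $\prec n^{-1/4}$.

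Thus the joint limit is the same as for normal covariates. In particular, the modification of $\hat\phi$ is inactive with probability tending to one. ∎

### Proof of Theorem 2

**Step 1: a submodel.** Convolving $F$ with a normal distribution of small variance increases $\Gamma$ pointwise and changes it little in $C^2$ near $v_*$. The hypotheses are preserved, and $\mathcal V(v_*)$ changes little. Since (7) is taken over neighborhoods, we may assume that $F$ has a bounded positive density.

Write $s_0$ for the given value of $s$, and fix a bounded function $\tau$ with $\int\tau\,dF=0$. For $\theta=(s,t,\eta)$, generate independently
$$\alpha\sim N(0,sI/p),\qquad \epsilon_i^0\sim(1+\eta\tau)\,dF,\qquad \epsilon_i^1\sim N(0,t),$$
and put $\epsilon_i=\epsilon_i^0+\epsilon_i^1$. Let $\pi$ be a smooth product prior with finite Fisher information. Take its support to be a small box near $(s_0,0,0)$ on which $t$ is bounded away from zero. Write $\bar E$ for expectation with $\theta\sim\pi$.

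The error densities are uniformly bounded, so $\Gamma(v)\ge-\log v-C$ throughout this family. The hypotheses on $\Gamma$ therefore persist for all nearby $(\theta,\xi)$, and the minimizer $v$ is continuous in these parameters.

Under this prior, the signs of the effects are fair coin tosses. The other restrictions in (7) hold with probability tending to one. Since the loss is bounded, it suffices to bound
$$L_*=\lim_{\kappa\uparrow\infty}\liminf_n\bar E\min\{n(T_n-\phi)^2,\kappa\}.$$
We may suppose $L_*<\infty$. A diagonal argument then gives a subsequence on which $\sqrt n(T_n-\phi)$ converges in distribution to a variable with second moment at most $L_*$.

Let $\ell^N$ be the score for $\theta$ from $N$ observations, with $p$ fixed. It is a martingale in $N$, and $\bar E\|\ell^N\|^2\le C(N+p)$. For fixed small $\delta>0$, we can therefore choose $n<N\le(1+\delta)n$ with
$$\bar E\|\ell^N-\ell^{N-1}\|^2=O(1).\tag{S8}$$
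Pass to a further subsequence on which $N/p$ converges, and for now call the limit $\xi$. Lemma S.1 gives the limit $i(d,d)$ of $N^{-1}E_\theta(\ell_d^N)^2$, where $\ell_d^N=d^t\ell^N$.

**Step 2: an information inequality.** Put
$$\zeta=\sqrt N\{T_n-\phi(\|\alpha\|^2,\sigma_\epsilon^2)\},\qquad \zeta'=\sqrt N\{T_n-\phi(s,\sigma_\epsilon^2)\}.$$
Then $\zeta'=\zeta+W+o_P(1)$, where $W=\sqrt N\phi_1(\|\alpha\|^2-s)$. We may assume that $(\zeta,W,\theta)$ converges in distribution, and we mark limits by $\infty$.

Let $\chi$ be smooth and bounded, with bounded derivative. Integration by parts in $\theta$ gives
$$\bar E\{\chi(\zeta')(\ell_d^N+\partial_d\log\pi)\}=\sqrt N\,\bar E\{\chi'(\zeta')\partial_d\phi\}.$$
Apply the Cauchy–Schwarz inequality, pass to the limit, and let $\chi$ approach the identity. This gives
$$\Big(\int\partial_d\phi\,d\pi\Big)^2\le E\zeta_\infty'^2\int i(d,d)\,d\pi.$$

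As a function of $(\alpha,t,\eta)$ and the data, $\zeta$ does not involve $s$. The score of $\alpha$ for $s$ is $p(\|\alpha\|^2-s)/(2s^2)$. Integrating $\partial_s\{s^2\phi_1\pi E_\theta\chi(\zeta)\}$ therefore gives $\bar E\{\chi(\zeta)W\}=O(n^{-1/2})$. So $\zeta_\infty$ and $W_\infty$ are uncorrelated, and
$$(1+\delta)L_*\ge E\zeta_\infty^2\ge\frac{(\int\partial_d\phi\,d\pi)^2}{\int i(d,d)\,d\pi}-\int2\xi s^2\phi_1^2\,d\pi.\tag{S9}$$

**Step 3: the least favorable direction.** Shrink the box to $(s_0,0,0)$ and let $\delta\to0$. The formulas of Lemma S.1 are continuous in this limit.

The directions $d_0=(1,-u^2,0)$ and $d_1=(0,0,1)$ are orthogonal for $i$. Put
$$g(R)=E\{\tau(\epsilon)\mid R\},\qquad \varphi(R)=(R-\mu)^2-\sigma_\epsilon^2-v.$$
Then $g=g_{d_1}$ and $\partial_{d_1}\sigma_\epsilon^2=\langle g,\varphi\rangle$. Maximizing (S9) over the span of $d_0,d_1$ yields
$$\mathcal R(T)\ge2\xi s^2\Big\{\frac{(\phi_1-u^2\phi_2)^2}{(1-u)^2}-\phi_1^2\Big\}+\phi_2^2\frac{\langle g,\varphi\rangle^2}{\langle g,\mathcal L^{-1}g\rangle}.$$

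As $\tau$ varies, the functions $g$ are dense among the mean-zero elements of $L^2(f_v)$. Indeed, a function orthogonal to all of them has an almost everywhere constant convolution with $N(0,v)$. It is then constant, by completeness of the normal location family.

We may thus let $g\to\mathcal L\varphi$. Since $\langle\beta,\varphi\rangle=2$, the last ratio tends to
$$\langle\mathcal L\varphi,\varphi\rangle=\|\varphi\|^2-2\xi v^2={\rm var}\{(\epsilon-\mu)^2\}+4v\sigma_\epsilon^2+2(1-\xi)v^2.$$
This gives (6). ∎

### Proof of Theorem 3

**Step 1: ideal weights.** Under the assumption of (ii), define $v_0=s$ and $1/v_{l+1}=1/s+\xi J(v_l)$. Since $J$ is decreasing, $v_l\downarrow\bar v$. We evaluate (3) and (4) at $c_l=v_l$ for $l\ge1$ and $\psi_l=\rho_{v_l}$. These functions may be unbounded, but all the moments involved exist.

We claim that
$$Q_{jj'}=v_{\max(j,j')},\qquad P_{ll'}=a_{\min(l,l')},\qquad a_l=1/v_{l+1}-1/s.$$
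Suppose the first formula holds up to index $l$. For $l'\le l$, $H_{l'}$ is then $H_l$ plus an independent normal variable, so $E(\psi_l\mid\epsilon+H_{l'})=\psi_{l'}$. This gives the formulas for $P$ and $a$. It follows that $\gamma_{l+1}=v_{l+1}/s$, and (3) gives the next row of $Q$. The claim follows by induction.

Consequently,
$$\Phi_j=2\{bv_j-w(1-v_j/s)\},\qquad\Upsilon_l=2\phi_2\{1-(v_l-v_{k+1})J(v_l)\}.$$
Write $v=\bar v$. As $k\to\infty$,
$$a_k\to\frac{1-u}v,\qquad wa_k\to\frac{v\{\phi_1+(1-2u)\phi_2\}}{1-u},\qquad b\to\frac{v(\phi_1-u\phi_2)}{1-u}.$$
Hence $\Phi_j\to-2v^2\phi_2$ and $\Upsilon_{j-1}\to2\phi_2$ as $j,k\to\infty$. The factors $\Phi_j+cc_j\Upsilon_{j-1}$ are bounded and tend to zero in this limit.

Also $D_{ll'}^2\le D_{ll}D_{l'l'}$, and
$$c_{l+1}^2D_{ll}=-\xi v_{l+1}^2J'(v_l)\to1-v^2\Gamma''(v)<1.$$
The products in (4) are therefore at most $C\nu^{k-j}$ for some $\nu<1$, and the sum in (4) tends to zero. It follows that
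$$
V\to\phi_2^2\|\varphi\|^2+\frac{2\xi s^2}{(1-u)^2}\Big[u^2\{\phi_1+(1-2u)\phi_2\}^2+2u(1-u)(\phi_1-u\phi_2)^2\Big]-4\xi v^2\phi_2^2.
$$
Comparing the coefficients of $\phi_1^2$, $\phi_1\phi_2$ and $\phi_2^2$ shows that this limit is $\mathcal V(v)$.

**Step 2: approximation.** For fixed $k$, multiply $\psi_k,\psi_{k-1},\dots,\psi_0$, in that order, by wide smooth cutoffs. Changing $\psi_l$ leaves $H_0,\dots,H_l$ unchanged, and changes $\psi_l$ and $\psi_l'$ arbitrarily little in $L^2$. The later functions already have bounded derivatives, so (3) and (4) change arbitrarily little.

A further approximation from the countable family shows that
$$\inf_jV^{(j)}\le\mathcal V(\bar v),\tag{S10}$$
where the infimum is over schemes with $a_k^{(j)}\ne0$.

**Step 3: selection.** Put
$$\bar V_K=\min_{j\le K}\big[V^{(j)}+\{(a_k^{(j)})^{-2}+1\}/K\big],$$
counting terms with $a_k^{(j)}=0$ as $+\infty$. The first scheme makes $\bar V_K$ finite. It is continuous in $(s,F,\xi)$ under weak convergence with bounded fifth moments. It decreases to $\inf_jV^{(j)}$ as $K\to\infty$.

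Fix $K$ and a convergent sequence of parameters. By Theorem 1, the criteria (8) converge in probability, with limit $+\infty$ when $a_k^{(j)}=0$. The limiting criterion has an almost surely unique minimizer, which depends only on the $U_j$ and is independent of the data. Hence the selected studentized estimator is asymptotically standard normal, and $|\hat V_{\rm ad}|\le\bar V_K+o_P(1)$.

By a subsequence argument, both conclusions hold uniformly over the models satisfying conditions 1, 2 and 4 with
$$\sigma_s^2,\ n/p\in[1/K,K],\qquad E|\epsilon|^5\le K,\qquad C\le K.$$
Choose an increasing sequence $n_K$ such that, for $n\ge n_K$ and on this class, the following are both at most $1/K$:

- the Kolmogorov distance of the studentized estimator from $N(0,1)$;
- the probability that $|\hat V_{\rm ad}|>\bar V_K+1/K$.

Set $K_n=\max\{K:n_K\le n\}$. This proves (i), and gives $|\hat V_{\rm ad}|\le\bar V_K+o_P(1)$ for every fixed $K$.

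The limiting truncated risk along any convergent sequence of parameters is thus at most $\bar V_K$ at the limit point. Continuity of $\bar V_K$ and (S10) prove (ii). ∎

### Proof of the Corollary

In case (a), (S1) gives $v^2\Gamma''=1-\xi v^2\|\rho'\|^2>0$ and $v\Gamma'\le v/s-1/2$. Thus $\Gamma$ is strictly convex and tends to infinity at both ends of $(0,\infty)$.

In case (b), we first show that $vJ(v)$ is nondecreasing. If $F$ is log-concave, so is $f_v$. Then $0\le\rho'\le1/v$, and $(vJ)'=E\rho'-vE\rho'^2\ge0$. For self-decomposable $F$, note that $vJ(v)$ is the Fisher information of $G+\epsilon/\sqrt v$. Decreasing $v$ amounts to adding an independent variable, which cannot increase Fisher information.

Because $F$ has a density, $G$ and $R$ become independent in total variation as $v\to0$. Hence $vJ(v)=E\{E(G\mid R)^2\}\to0$. The function $v\Gamma'(v)=v/s-1+\xi vJ(v)$ therefore starts at $-1$ and has derivative at least $1/s$. All assertions follow. ∎

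### Proof of Theorem 4

For normal errors, $\varphi$ and $\mathcal L\varphi$ are multiples of $\beta$. The proof of Theorem 2 then works with $\tau=0$ and $d_1=(0,1,0)$. Its prior on the error distribution is simply a density for $\sigma_\epsilon^2$, independent of $\alpha$. Use the same prior for errors obtained by rescaling $F$.

Write the sample variance of the errors as $x=\sigma_\epsilon^2\varpi$. Here $\varpi$ is independent of $\sigma_\epsilon^2$, and $\sqrt n(\varpi-1)$ is asymptotically centered normal. By continuity of dilation in $L^1$, $x$ is asymptotically independent of $\varpi$ in total variation, and its distribution approaches the prior.

By rotation invariance of $Z$, the distribution of $(T_n,\alpha)$ given the errors depends only on $x$. Decompose
$$\sqrt n(T_n-\phi)=\sqrt n\{T_n-\phi(\|\alpha\|^2,x)\}+\phi_2x\sqrt n(\varpi-1)+o_P(1).$$
The first term has the same subsequential limits under $F$ as under normal errors. In the limit the second term is uncorrelated with it, and has variance $\int\phi_2^2{\rm var}\{(\epsilon-\mu)^2\}\,d\pi$. Applying (S9) to normal errors and shrinking the prior gives $\mathcal R(T)\ge\mathcal V(v_L)$.

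If $F$ is not normal, neither is $f_v$, so $J(v)>1/(\sigma_\epsilon^2+v)$. Every root of (5) is therefore below $v_L$. Finally,
$$\mathcal V'(v)=\frac{4\xi s(\phi_1-u\phi_2)^2}{(1-u)^3}+4\phi_2^2\Big(\sigma_\epsilon^2+v-\frac{\xi v}{1-u}\Big),$$
which is positive for $0<v<v_L$. ∎

## 2 The limiting Fisher information

Consider the submodel in the proof of Theorem 2, and let $f$ be its error density. For a direction $d=(\dot s,\dot t,\dot\eta)$, put $g_d=\partial_df_v/f_v$, where $v$ is held fixed in the derivative. Define
$$\mathcal Lg=g-\tfrac12\xi v^2\langle\beta,g\rangle\beta.$$
This operator is positive definite, because (S1) and (5) give
$$\xi v^2\|\beta\|^2\le\xi v^2\|\rho'\|^2+\xi vJ=(1-v^2\Gamma'')+(1-u)<2.$$

*Lemma S.1.* Suppose that (S8) holds and $N/p\to\xi$. Then $N^{-1}E_\theta\ell_d^N\ell_{d'}^N\to i(d,d')$ in $L^1(\pi)$. The symmetric bilinear form $i$ is determined by
$$
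\begin{aligned}
i(d_0,d)&=\frac{(1-u)^2}{2\xi s^2}\,\dot s, &&\text{where } d_0=(1,-u^2,0),\\
i(d,d')&=\langle g_d,\mathcal L^{-1}g_{d'}\rangle &&\text{if }\dot s=\dot s'=0 .
\end{aligned}
$$

*Proof.* Expectations $E$ are at fixed $\theta$, and norms $\|\cdot\|_q$ refer to $\bar E$. The symbol $o(1)$ means convergence to zero in $L^1(\pi)$. We denote the first two coordinate directions by $s$ and $t$.

Let $\mathcal D$ be the first $N-1$ observations. Let $S_d$ be the score of the latent variables $(\alpha,\epsilon^0,\epsilon^1)$ for these observations. Then $\ell_d:=\ell_d^{N-1}=E(S_d\mid\mathcal D)$ and $\|S_d\|_4=O(\sqrt p)$. Put
$$m=E(\alpha\mid\mathcal D),\qquad\Sigma={\rm cov}(\alpha\mid\mathcal D),\qquad\Delta=\alpha-m,$$
$$X=m^t\Delta,\qquad B=\|\Delta\|^2-{\rm tr}\,\Sigma,\qquad x_d=E(S_dX),\qquad y_d=E(S_dB).$$

**Step 1: exact identities.** Since $S_s-\ell_s=p(2X+B)/(2s^2)$,
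$$E\ell_s\ell_d=\frac p{2s^2}(\dot s-2x_d-y_d).\tag{S11}$$

Let $q$ be the density of $Y$ given $Z$. Put $\Xi=-\nabla\log q$ and $M=ZZ^t/p$. Gaussian integration by parts gives
$$m=\frac spZ^t\Xi,\qquad A:=I-\frac ps\Sigma=\frac spZ^t(\nabla\Xi)Z,\qquad\partial_sq=-\tfrac12{\rm div}(qM\Xi).$$
Thus $E(\ell_sU)=\frac12E(\Xi^tM\nabla U)$ for smooth functions $U$ of the data. Since $t$ is bounded away from zero, all the scores and their derivatives have finite moments. This justifies the integrations by parts here and below.

Take $U=\ell_d$. Using $\nabla\ell_d=-\partial_d\Xi$ and $\partial_dm=E(S_d\Delta\mid\mathcal D)$, we obtain
$$E\ell_s\ell_d=\frac p{2s^2}\big(\dot s\,E\|m\|^2/s-x_d\big).\tag{S12}$$
In particular, (S11) and (S12) show that $x_d$ and $y_d$ are bounded.

**Step 2: posterior concentration.** Since $2\ell_s=\Xi^tM\Xi-{\rm div}(M\Xi)$, integrating by parts twice gives the first identity below. The choice $U=\Xi^tM\Xi$ gives the second.
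$$
\begin{aligned}
4E\ell_s^2&=ps^{-3}Em^tAm+s^{-2}E\,{\rm tr}A^2,\\
\partial_s\big(ps^{-2}E\|m\|^2\big)&=ps^{-3}Em^tAm-4E\ell_s^2=-s^{-2}E\,{\rm tr}A^2.
\end{aligned}
$$
Integrating the second identity against $\pi$ gives $\bar E\,{\rm tr}A^2=O(p)$. The first then bounds $\bar Em^tAm$ below by a constant. Together with ${\rm var}\|\alpha\|^2=2s^2/p$, this yields
$$\bar E({\rm tr}\,\Sigma^2+X^2+B^2)=O(1/p).\tag{S13}$$

For a conditionally independent posterior draw $\alpha'=m+\Delta'$, it follows that $\alpha^t\alpha'-\|m\|^2\to0$. The overlap theorem now gives, in probability,
$$\|m\|^2\to s-v,\qquad\|\Delta\|^2\to v,\qquad\Delta^t\Delta'\to0.\tag{S14}$$

The variables $\sqrt p\,m_j$ and $\sqrt p\,\Delta_j$ have bounded moments of every order. We also need
$$\Big\|\sum_j\Delta_j^3\Big\|_2+\Big\|\sum_jm_j\Delta_j^2\Big\|_2=o(p^{-1/2}).\tag{S15}$$
Let $U_j$ be $p^{3/2}$ times the $j$th summand of either sum. By exchangeability, it suffices to show that $EU_1U_2\to0$.

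Express $m_1$ and $m_2$ through independent posterior draws. Then $E(U_1U_2\mid Z)$ is the mean of a polynomial in the first two coordinates of finitely many draws, scaled by $\sqrt p$. Differentiating three times in $Z_{i1}$ introduces three factors equal to first coordinates of draws. It also introduces ratios $f^{(r)}/f$ evaluated at the $i$th residuals of draws. Each draw and its residuals have the same distribution as $(\alpha,\epsilon)$. By Hölder's inequality, the third derivative is $O(p^{-3/2})$, uniformly in $Z$.

The variables $Z_{i1}$ and $-Z_{i1}$ have the same first two moments. Reversing the signs in the first column one at a time therefore changes $EU_1U_2$ by $O(p^{-1/2})$ in total. Reversing the whole column also reverses the sign of $EU_1U_2$. This proves (S15).

**Step 3: adding one observation.** Give the last observation the index $0$, and put
$$\omega=Z_0^tm,\qquad R=Y_0-\omega=\epsilon_0+Z_0^t\Delta,\qquad \lambda_d=\ell_d^N-\ell_d.$$
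Let $\chi$ be smooth and compactly supported. It may depend on $\theta$, with uniformly bounded derivatives. We claim that
$$
\begin{aligned}
E\{\chi(R)\lambda_d\}&=\langle\chi,g_d+\tfrac12y_d\beta\rangle+o(1),\\
E\{\omega\chi(R)\lambda_d\}&=x_d\langle\chi,\rho\rangle+o(1).
\end{aligned}\tag{S16}
$$

On the left, $\lambda_d$ may be replaced by $S_d-\ell_d$ plus the latent score of the last error. By (S14) and Lyapunov's theorem, $\omega$ and $Z_0^t\Delta$ are asymptotically independent centered normal variables. The score of the last error therefore contributes $\langle\chi,g_d\rangle$ and $0$, respectively.

For the term $S_d-\ell_d$, integrate first over $(Z_0,\epsilon_0)$. If $Z_0$ is normal, the conditional means of $\chi(R)$ and $\omega\chi(R)$ are
$$\int\chi f_{\|\Delta\|^2}\qquad\text{and}\qquad X\int\chi'f_{\|\Delta\|^2}.$$
For general $Z_0$, interpolate along $\sqrt x\,Z_0+\sqrt{1-x}\,Z_0'$, with $Z_0'$ standard normal, and expand in each coordinate. The derivative in $x$ is a bounded multiple of the expected sum of third coordinate derivatives, plus a fourth-order remainder. The conditional means therefore change by at most
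$$C(1+\|m\|)\Big\{\Big|\sum\Delta_j^3\Big|+\Big|\sum m_j\Delta_j^2\Big|+\sum(\Delta_j^4+m_j^4)\Big\}.$$
By (S15) and Hölder's inequality, this change contributes $o(1)$.

Up to a $\mathcal D$-measurable term, which is orthogonal to $S_d-\ell_d$, the two normal means equal
$$\{\tfrac12\langle\chi,\beta\rangle+\varepsilon_1\}B\qquad\text{and}\qquad\{\langle\chi,\rho\rangle+\varepsilon_2\}X.$$
Here $\varepsilon_1,\varepsilon_2$ are bounded and tend to zero in probability. By (S13), their contribution is at most
$$\|S_d-\ell_d\|_4\big(\|\varepsilon_1\|_4\|B\|_2+\|\varepsilon_2\|_4\|X\|_2\big)\to0.$$
This proves (S16).

**Step 4: the information equations.** Each of the scores considered below is the conditional mean of a sum over observations. For a direction $d'$ with $\dot s'=0$, the summand is $(\partial_{d'}f/f)(\epsilon_i)$. For the direction $s$, treat $\alpha/\sqrt s$ as the latent variable. The summand is then $-Z_i^t\alpha\,(f'/f)(\epsilon_i)/(2s)$.

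In either case, the summand $U_0$ for the last observation has mean zero given $\mathcal D$. Exchangeability gives
$$i_N(d',d):=N^{-1}E\ell_{d'}^N\ell_d^N=E\{E(U_0\mid\mathcal D,Z_0,Y_0)\lambda_d\}.$$

Let $\nu_N$ be the conditional distribution of $Z_0^t\Delta$ given $(\mathcal D,Z_0)$. By (S14), $(Z_0^t\Delta,Z_0^t\Delta')$ converges to two independent $N(0,v)$ variables. Hence $\nu_N\to N(0,v)$ weakly in probability, and its second moment is bounded in mean. By Bayes' formula, the conditional mean of $U_0$ in the two cases is
$$\frac{\int\partial_{d'}f(R-x)\,\nu_N(dx)}{\int f(R-x)\,\nu_N(dx)}\qquad\text{or}\qquad-\frac{\int(\omega+x)f'(R-x)\,\nu_N(dx)}{2s\int f(R-x)\,\nu_N(dx)}.$$
The functions $f$, $f'$ and $\partial_{d'}f$ are bounded and Lipschitz. These ratios therefore differ by $o_P(1)$ from
$$g_{d'}(R)\qquad\text{and}\qquad\{\omega\rho(R)+v\beta(R)\}/(2s),$$
respectively.

The conditional means and $\omega$ have bounded fourth moments. Smoothly truncating $g_{d'},\rho,\beta$ thus gives approximations whose limiting $L^2$ error is arbitrarily small. By (S8), these errors remain small after multiplication by $\lambda_d$. Applying (S16) and removing the truncation gives
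$$i_N(d',d)=\langle g_{d'},g_d+\tfrac12y_d\beta\rangle+o(1)\qquad(\dot s'=0),\tag{S17}$$
$$i_N(s,d)=\frac{J(v)}{2s}x_d+u\,i_N(t,d)+o(1).\tag{S18}$$
In (S18) we used $g_t=\beta/2$.

Eliminate $x_d$ between (S12) and (S18), using (S14) and $\xi vJ(v)=1-u$. This gives
$$i_N(s,d)-u^2i_N(t,d)=\frac{(1-u)^2}{2\xi s^2}\dot s+o(1),$$
which is the first assertion.

If $\dot s=0$, this relation and (S11)–(S12) give $y_d=2\xi v^2i_N(t,d)+o(1)$. By (S17), this says that $\mathcal L(g_d+\frac12y_d\beta)=g_d+o(1)$. Substituting into (S17) proves the second assertion. ∎

## 3 A lemma for non-normal covariates

Write $U\prec b_n$ if $\|U\|_q\le C_{q,\varepsilon}n^\varepsilon b_n$ for all $q\ge1$ and $\varepsilon>0$. This relation is preserved under products and under maxima of polynomially many uniformly bounded terms.

Consider a recursion of fixed length that generates vectors in $\mathbb R^n$ and $\mathbb R^p$, with $n\asymp p$. Each step is one of the following:

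- multiplication by $X=Z/\sqrt p$ or by $X^t$;
- multiplication by an averaging matrix $\mathbf 1\mathbf 1^t/n$;
- application of nonrandom smooth functions, coordinate by coordinate, to earlier vectors.

The functions may depend on the coordinate. They and their derivatives are bounded by polynomials in their arguments and $\log n$. In particular, nonrandom inputs with coordinates $O(\log n)$ are allowed.

*Lemma S.2.* Let the entries of $Z$ be independent and centered, with uniformly bounded moments of each order. Then every coordinate of every vector is $\prec1$. For $r\ge1$, every $r$th partial derivative, in the entries of $Z$, of the average of a vector is $\prec n^{-1-r/2}$.

*Proof.* Truncation and the standard net argument give $\|X\|\prec1$.

We prove the first assertion by induction on the length of the recursion, simultaneously for all matrices satisfying the assumptions. Only the products $Xx$ and $X^tx$ need an argument, and the two cases are symmetric.

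For coordinate $i$ of $Xx$, run the recursion also with row $i$ of $X$ set to zero. By the induction hypothesis, all earlier coordinates in both runs are $\prec1$. Corresponding earlier vectors then differ by $\prec1$ in Euclidean norm. Indeed, each step has Lipschitz constant $\prec1$ between the two runs. Deleting the row changes one coordinate of an earlier product with $X$ by $\prec1$, and changes a product with $X^t$ by a vector of norm $\prec1$.

Let $x^{(i)}$ be the vector from the second run. It is independent of the row $X_i$, so Rosenthal's inequality gives
$$|X_i^tx|\le|X_i^tx^{(i)}|+\|X_i\|\,\|x-x^{(i)}\|\prec1.$$

Next we show by induction on $r$ that the $r$th derivatives of all vectors have Euclidean norm $\prec n^{-r/2}$. These derivatives solve the linearized recursion, with source terms of two kinds.

- Differentiating $X$ gives terms supported on one coordinate, of size $\prec n^{-1/2}n^{-(r-1)/2}$.
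- Differentiating a coordinatewise function gives coordinatewise products of at least two derivatives of lower order, with coefficients $\prec1$.

By the Cauchy–Schwarz inequality, every source has $\ell^1$ norm $\prec n^{-r/2}$. The linearized recursion has operator norm $\prec1$, which completes this induction.

Finally, the $r$th derivative of the sum of the coordinates of a vector is a finite sum of inner products of these sources with adjoint vectors. The adjoint vectors are obtained by running the transposed linearized recursion backward from $\mathbf 1$. Appending these steps to the original recursion gives another recursion of the allowed form. By the first assertion, the adjoint coordinates are $\prec1$. Each inner product is thus $\prec n^{-r/2}$, and division by the length of the vector proves the lemma. ∎
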